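# K-Means-Type Algorithms: The Complexity of Attaining a Local Minimum Under Minkowski Metrics

Claude

*Autonomous unpublished manuscript*

*Abstract*—**K-means-type algorithms settle for local optimality because global optimality is intractable. This paper asks whether local optimality is tractable. The criterion is the sum of the unsquared $\ell_p$ distances from $m$ patterns in $R^n$ to the nearest of $k$ centers, regarded as a function of the centers. The dimension is part of the input, patterns may be repeated, and no center may be redundant. For every fixed $k\ge2$ and every fixed rational $p>1$, and for $p=\infty$, it is shown that finding any local minimum is NP-hard, even for polynomially bounded integer data. The rectilinear metric behaves differently. For $p=1$, an algorithm is given that finds a local minimum in $(mn)^{O(k\log m)}$ arithmetic operations, regardless of the size of the numbers.**

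*Index Terms*—**Cluster analysis, computational complexity, K-medians, local optimality, location-allocation, Minkowski metric.**

## I. Introduction

A K-means-type algorithm assigns each pattern to a nearest center, recomputes the best center of each cluster, and repeats. With the quadratic metric this is the usual K-means method. With the Euclidean metric it is Cooper's location-allocation method [2], and with the rectilinear metric it is the K-medians method [3].

Selim and Ismail [1] proved that the scheme stops for any metric. They observed that under a Minkowski metric it can stop short of a local minimum, and they proposed to continue by transferring single patterns. Li, Metel, and Takeda [4] corrected the local optimality claims of [1] and gave remedies for Bregman divergences. Local minima of the quadratic criterion are described in [5], and the local optimality of K-means and K-medians is revisited in [6].

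Work on the cost of local optimality has concentrated on the quadratic metric. There the algorithm can take exponentially many iterations [7]. Roughgarden and Wang [8] conjectured that finding one of its stopping points is hard for the class PLS of polynomial local search problems. PLS-completeness is known for exchanges of centers chosen among the patterns [9] and for transfers of single patterns [10]. A problem in PLS, however, cannot be NP-hard unless NP = coNP [11]. These results are therefore consistent with the common view that a local minimum is easier to find than a global one.

In this paper that view is shown to fail for Minkowski metrics with $p>1$. We consider local minima of the criterion as a function of the centers, with no center redundant. The dimension is part of the input and repeated patterns are allowed. There are two results.

1) For fixed $k\ge 2$ and fixed rational $p>1$ or $p=\infty$, finding a local minimum is strongly NP-hard (Theorem 8). Unless P = NP, no choice of initialization, neighborhood, or restart rule guarantees one in polynomial time, even for two clusters and Euclidean distances.

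2) For $p=1$, a local minimum can be found in $(mn)^{O(k\log m)}$ arithmetic operations (Theorem 11). Even for finding a stopping point of K-medians with two nonempty clusters, the earlier bounds known to us are exponential or depend on the magnitude of the data.

The closest precedent for the first result is in quadratic programming. Murty and Kabadi [12] showed that testing a given point for local optimality is hard. Ahmadi and Zhang [13] showed that finding a local minimum over a polytope is hard, and we follow their plan of making every local minimum reveal the answer. The hard question that we encode is the maximization of a norm over sums of signed vectors, as in [14]. The main difficulty is that clustering has no constraints with which to exclude unwanted local minima, such as a center resting on an outlier. We remove them with chains of auxiliary patterns. The second result uses the familiar device of making large steps first [15], together with a counting argument specific to medians.

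Section II formulates the problem, and Section III relates the different kinds of local optimality. Section IV introduces the chains. Sections V and VI give the constructions for finite $p$ and for $p=\infty$, and Section VII derives the hardness theorem. Section VIII treats the rectilinear metric, and Section IX concludes.

## II. Formulation of the Problem

Let $x_1,\dots,x_m\in R^n$ be the patterns. They may be repeated, in which case every copy is listed and counted in $m$. We assume throughout that more than $k$ of them are distinct. The symbol $\|\cdot\|$ denotes the $\ell_p$ norm.

Let $S$ be the polytope of nonnegative $k\times m$ matrices $W=[w_{ij}]$ whose columns sum to one. Its extreme points are called *partitions*. For centers $Z=(z_1,\dots,z_k)\in R^{nk}$, put

$$f(W,Z)=\sum_{i=1}^k\sum_{j=1}^m w_{ij}\|x_j-z_i\|.$$

The clustering problem is to minimize $f$. Either group of variables can be eliminated.

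*Definition 1:* The *reduced function* $F$ and the *criterion* $G$ are

$$F(W)=\min_Z f(W,Z),\qquad G(Z)=\min_{W\in S}f(W,Z)=\sum_{j=1}^m\min_i\|x_j-z_i\|.$$

The set of minimizers of $f(W,\cdot)$ is denoted by $A(W)$. A partition $W$ is *nearest* at $Z$ if $f(W,Z)=G(Z)$.

The function $F$ is the concave function studied in [1]. When $W$ is nearest at $Z$ and $Z\in A(W)$, the pair $(W,Z)$ is a *partial optimal solution*. These are the stopping points of K-means-type algorithms.

A trivial local minimum of $G$ is obtained by putting one center at a median of all the patterns and sending the others far away. The next definition excludes such solutions.

*Definition 2:* $Z$ is *proper* if each center is the unique nearest center of at least one pattern. A *proper local minimum* is a proper $Z$ such that $G(Z)\le G(Z')$ for all $Z'$ in some neighborhood of $Z$.

A proper local minimum always exists. Indeed, every global minimum is proper, since a redundant center could be moved onto a pattern of positive cost.

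We also use a notion expressed entirely in terms of $F$.

*Definition 3:* A partition $W$ is a *valley bottom* if no path in $S$ that starts at $W$, and on which $F\le F(W)$, reaches a value below $F(W)$.

Every optimal partition is a valley bottom, and so is every partition that is a strict local minimum of $F$.

## III. Local Minima and Partial Optimal Solutions

The first lemma is a standard property of a minimum of finitely many convex functions; compare [16]. It resembles the condition in [1, Theorem 8], with the roles of $W$ and $Z$ exchanged.

*Lemma 1:* $Z$ is a local minimum of $G$ if and only if $Z\in A(W)$ for every partition $W$ that is nearest at $Z$.

*Proof:* By continuity, in a neighborhood of $Z$ the function $G$ is the minimum of the functions $f(W,\cdot)$ with $W$ nearest at $Z$. These all take the value $G(Z)$ at $Z$. Hence $Z$ is a local minimum of $G$ exactly when it is a local minimum of each of them. Each is convex, so its local minima are global. ∎

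Thus a partial optimal solution needs one suitable nearest partition, whereas a local minimum needs all of them to be suitable.

Transfers of single patterns do not close this gap. On the line, take four patterns at $-1$, three at $0$, and two at $1$. Group the first seven together. The centers are $-1$ and $1$, the cost is $3$, and no single transfer lowers $F$. The method of [1, Section VIII] therefore stops. Yet $G(-1,1-t)=3-t$ for $0\le t\le1$. The partition lies on a plateau of $F$ that has a lower exit. Valley bottoms do not have this defect.

*Lemma 2:* If $W$ is a valley bottom and $Z\in A(W)$, then $W$ is nearest at $Z$ and $Z$ is a proper local minimum.

*Proof:* Let $W'$ be nearest at $Z$. On the segment from $W$ to $W'$ we have $F\le f(\cdot,Z)\le F(W)$. Therefore

$$F(W)\le F(W')\le f(W',Z)=G(Z)\le f(W,Z)=F(W),\tag{1}$$

and equality holds throughout. So $W$ is nearest at $Z$, and $Z\in A(W')$. By Lemma 1, $Z$ is a local minimum. Moreover, $W'$ is itself a valley bottom.

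If $Z$ is not proper, we may choose $W'$ with an empty cluster. Moving the center of that cluster onto a pattern of positive cost gives $Z'\in A(W')$ with $G(Z')<F(W')$. This contradicts (1) applied to the valley bottom $W'$ and the centers $Z'$. ∎

The classical majority property of medians lets us fix the position of one center.

*Lemma 3:* If more than half of the patterns equal $o$, then every local minimum has a center at $o$.

*Proof:* Choose a nearest partition that keeps the copies of $o$ together. They form a strict majority of their cluster. By the triangle inequality, $o$ is the only optimal center of that cluster. Now apply Lemma 1. ∎

The next section provides the means of controlling a second center.

## IV. Chains of Patterns

In this section $1<p<\infty$. We begin with a property of chords of the $\ell_p$ ball whose constant does not depend on the dimension. Left derivatives are written $\psi'_-$.

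*Lemma 4:* There is an integer $b\ge2$, depending only on $p$, with the following property. Put $\beta=1-1/b$. Let $v,z\ne0$ and $\psi(\theta)=\|v-\theta z\|$. Suppose that $\theta_0>0$ and $\psi(\theta_0)\ge\psi(0)$. Then for every $\theta\ge\beta\theta_0$,

$$\psi'_-(\theta)>0\qquad\text{and}\qquad b\,\psi'_-(\theta)\ge-\psi'(0).$$

*Proof:* There is a $\gamma\in(0,1]$ such that, for all real $a$,

$$\int_{1/4}^{1/2}|\theta-a|^{p-2}\,d\theta\ \ge\ \gamma\int_0^1|\theta-a|^{p-2}\,d\theta.\tag{2}$$

This holds because the ratio of the two integrals is positive and continuous in $a$, and tends to $1/4$ as $|a|\to\infty$. Take an integer $b\ge8/\gamma$.

Normalize so that $\|v\|=1$, and let $\chi=\psi^p$. The function $\chi$ is strictly convex, $\chi'$ is locally absolutely continuous, and almost everywhere

$$\chi''(\theta)=p(p-1)\sum_{l:\,z_l\ne0}|z_l|^p\,|\theta-v_l/z_l|^{p-2}.$$

If $\chi'(0)\ge0$, then $\psi'(0)\ge0$ and $\psi'(\theta)>0$ for all $\theta>0$, which proves the claim.

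Otherwise $\chi(\theta^*)=1$ for some $\theta^*\in(0,\theta_0]$. Rescale $z$ and $\theta$ so that $\theta^*=1$. Since $\psi$ is convex, it suffices to prove the claim at $\theta=\beta$.

Let $H=\int_0^1\chi''>0$. Since $\int_0^1\chi'=0$, we have for $0\le\tau\le1$

$$\chi'(\tau)=\int_0^\tau\theta\chi''(\theta)\,d\theta-\int_\tau^1(1-\theta)\chi''(\theta)\,d\theta.$$

Taking $\tau=0$ gives $-\chi'(0)\le H$. Taking $\tau=\beta\ge 1/2$ and applying (2) to each term of $\chi''$ gives

$$\chi'(\beta)\ge(\gamma/4-1/b)H\ge H/b.$$

As $\chi'(\beta)\neq0$, we have $\psi(\beta)>0$, and convexity gives $\psi(\beta)\le1$. Hence

$$\psi'(\beta)=\frac{\chi'(\beta)}{p\,\psi(\beta)^{p-1}}\ge\frac{H}{pb}\ge\frac{-\chi'(0)}{pb}=\frac{-\psi'(0)}{b}>0.\qquad∎$$

*Definition 4:* A *chain* with *tip* $v\ne0$ consists of the *links* $\beta^rv$, $r=0,\dots,L$. Link $r$ is repeated $\omega_r\ge1$ times, where $\omega_r>b(\omega_0+\dots+\omega_{r-1})$.

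The purpose of a chain is to draw toward the origin any distant center that captures a part of it.

*Lemma 5:* Consider a chain with tip $v$, and points $o,z$ with

$$\|v-o\|\ge\|v\|,\qquad\|z\|\ge2\beta^L\|v\|.$$

Let $C$ be a nonempty collection of patterns of the chain, containing all those that are strictly closer to $z$ than to $o$. Then $\lambda\mapsto\sum_{x\in C}\|x-\lambda z\|$ has a positive left derivative at $\lambda=1$.

*Proof:* Let $\psi$ be as in Lemma 4. Since $\|\beta^rv-\lambda z\|=\beta^r\psi(\lambda\beta^{-r})$, each copy of link $r$ contributes

$$d_r=\psi'_-(\beta^{-r})\ge\psi'(0)$$

to the derivative.

Call link $r$ *close* if $\psi(\beta^{-r})<\psi(0)$, that is, if it is strictly closer to $z$ than to the origin. Links that are not close have $d_r>0$ by Lemma 4. If no link is close, we are done.

Otherwise, by convexity, the close links are $0,\dots,t$ for some $t$. The bound on $\|z\|$ gives $t<L$. All copies of the close links belong to $C$, because

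$$\|\beta^rv-o\|\ge\|v-o\|-(1-\beta^r)\|v\|\ge\|\beta^rv\|.$$

Lemma 4 with $\theta_0=\beta^{-(t+1)}$ gives $d_t>0$ and $\psi'(0)\ge-b\,d_t$. The close links therefore contribute at least

$$\Big(\omega_t-b\sum_{r<t}\omega_r\Big)d_t>0.\qquad∎$$

Because $b$ is a constant, a chain that spans a polynomial range of distances needs only polynomially many patterns.

## V. The Metrics with $1<p<\infty$

Both constructions have $k=2$ and the same aim.

*Definition 5:* An *encoding* of a decision problem is a polynomial-time map from its instances to lists of integer patterns of polynomial magnitude. The list must contain the origin and a point $o$ with $\|o\|\ge3$. Up to order, every proper local minimum for $k=2$ must have the form $(o,z)$, where

- $z=0$ if the answer is no, and
- $\|z\|\ge3$ if the answer is yes.

Given a graph on $N$ vertices, orient its edges arbitrarily. Let $y_a$ be the incidence vector of vertex $a$, with entry $1$ on edges leaving $a$, entry $-1$ on edges entering $a$, and $0$ elsewhere. The patterns will have one coordinate for each edge, preceded by one additional coordinate. For $s\in\{-1,1\}^N$, let $\mathrm{cut}(s)$ be the number of edges whose ends have different signs.

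It is NP-complete to decide whether a 3-regular graph has a cut with at least $\kappa$ edges, where $1\le\kappa\le3N/2$ [17].

*Lemma 6:* For each fixed rational $p\in(1,\infty)$, this problem has an encoding.

*Proof:* We first construct rational patterns, and scale them at the end.

*a) The patterns.* Let $q=p/(p-1)$, and put

$$R=N^{\lceil q\rceil},\qquad Q=16\lceil q\rceil\kappa,\qquad o=(-2,0),\qquad v_a=(-1,Ry_a).$$

Then $\|v_a\|=\|v_a-o\|=\Lambda$, where $\Lambda=(1+3R^p)^{1/p}\in[R,4R]$. Let $L$ be the least integer with $4R\beta^L\le1$, and let

$$\rho=\frac1{4b\lceil p\rceil(6R)^{\lceil p\rceil}},\qquad\alpha=2(R/\Lambda)^{p/q}\in[1/2,2].$$

Since $\kappa^{1/q}-(\kappa-\frac12)^{1/q}\ge1/(2q\kappa)$, the conditions

$$Q\alpha(\kappa-\tfrac12)^{1/q}<M\le Q\alpha\kappa^{1/q}-1\tag{3}$$

define an interval of length at least $3$. An integer $M$ in it can thus be found by approximate evaluation. The patterns are as follows.

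i) For each vertex $a$, there is a chain with tip $v_a$ and $\omega_0=2Q$, and a chain with tip $-v_a$ and $\omega_0=Q$. In both, $\omega_r=2Q(2b)^r$ for $1\le r\le L$.

ii) The origin is repeated $M$ times.

iii) Each of the two points $(\pm\rho,0)$ is repeated $3m_0$ times, where $m_0$ is the number of patterns in i) and ii).

iv) The point $o$ is repeated once more than the number of patterns in i)–iii).

Since $L=O(\log N)$, the numbers $m$, $b^L$, and $1/\rho$ are polynomial in $N$.

Every pattern $x$ in i)–iii), other than the tips $v_a$, has first coordinate in $[-\beta,1]$. For such a pattern $\|x-o\|^p-\|x\|^p\ge1/b$, and both norms are at most $6R$. The mean value theorem gives

$$\|x-o\|-\|x\|\ge4\rho.\tag{4}$$

*b) The second center is near the origin.* By Lemma 3, a proper local minimum has the form $(o,z)$ with $z\ne o$. Take any nearest partition that keeps equal patterns together, and let $C$ be the cluster of $z$. This cluster is nonempty and contains no copy of $o$. By Lemma 1, $z$ is an optimal center for it.

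Suppose that $C$ contains neither point of iii). Then $\|(\rho,0)-z\|\ge2+\rho$, so $\|z\|\ge2\ge2\beta^L\Lambda$. Lemma 5 applies to every chain that meets $C$. Any copy of the origin in $C$ also contributes a positive derivative. Moving $z$ slightly toward the origin therefore lowers the cost of $C$, a contradiction.

Hence $C$ contains $m_1\ge3m_0$ patterns from iii), and at most $m_0$ others. Comparing its cost at $z$ with its cost at the origin gives

$$0\ge m_1(\|z\|-2\rho)-m_0\|z\|.$$

It follows that $\|z\|\le3\rho$. By (4), $C=C(s)$ for some $s\in\{-1,1\}^N$, where $C(s)$ consists of all patterns in i)–iii) except the copies of those tips $v_a$ with $s_a=-1$.

*c) The optimal centers of $C(s)$.* For any sign vector $s$, the cost of $C(s)$ at a center $u$ is $M\|u\|+\phi_s(u)$, where $\phi_s$ is the sum of the distances to its nonzero patterns. The gradient of the norm at $x\ne0$ is

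$$J(x)=\big(\operatorname{sgn}(x_l)\,(|x_l|/\|x\|)^{p-1}\big)_l .$$

Since $J$ is odd, the contributions of opposite patterns to $\nabla\phi_s(0)$ cancel, except at the tips. What remains is

$$-\nabla\phi_s(0)=Q\sum_as_aJ(v_a)=\frac{Q}{\Lambda^{p-1}}\Big(-\sum_as_a,\ R^{p-1}\sum_as_ay_a\Big).$$

The vector $\sum_as_ay_a$ has entries $\pm2$ on the cut edges and $0$ elsewhere. Using $(p-1)q=p$, we obtain

$$\|\nabla\phi_s(0)\|_q=Q\alpha\,(\mathrm{cut}(s)+\eta_s)^{1/q},\qquad\eta_s=\frac{|\sum_as_a|^q}{2^qR^p}\in[0,\tfrac12].\tag{5}$$

Suppose that $\mathrm{cut}(s)<\kappa$. Then (3) and (5) give $\|\nabla\phi_s(0)\|_q<M$. By convexity and Hölder's inequality, the origin is the unique optimal center of $C(s)$.

Suppose instead that $\mathrm{cut}(s)\ge\kappa$. Then $\|\nabla\phi_s(0)\|_q\ge M+1$. Every nonzero pattern $x$ has norm at least $\rho$. For $\|u\|<\rho$, the unit vectors in the directions of $x$ and $x-u$ therefore differ by at most $2\|u\|/\rho$. The function $\operatorname{sgn}(t)|t|^{p-1}$ is Hölder continuous on $[-1,1]$ with exponent $\min(1,p-1)$. Hence, for a constant $c_p$,

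$$\|\nabla\phi_s(u)-\nabla\phi_s(0)\|_q\le c_p\,mn\,(2\|u\|/\rho)^{\min(1,p-1)}.$$

Choose $\sigma<\rho$, with $1/\sigma$ a polynomially bounded integer, so that the right side is less than $1$ for $\|u\|\le\sigma$. Such points have $\|\nabla\phi_s(u)\|_q>M$. They cannot be optimal, because every subgradient of $M\|\cdot\|$ has $\ell_q$ norm at most $M$. Thus every optimal center of $C(s)$ has norm greater than $\sigma$.

*d) Conclusion.* If the answer is no, then b) and c) give $z=0$.

If the answer is yes, let $\mathrm{cut}(s^*)\ge\kappa$. At $(o,0)$ every tip $v_a$ is tied, so $C(s^*)$ is the cluster of the origin in a nearest partition. By c) and Lemma 1, $(o,0)$ is not a local minimum. Therefore $z\ne0$. By c), the vector $s$ found in b) has $\mathrm{cut}(s)\ge\kappa$, and $\|z\|>\sigma$.

Multiplying all patterns by $3b^L/(\rho\sigma)$ makes them integral and gives an encoding. ∎

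## VI. The Chebyshev Metric

For $p=\infty$ the tied patterns can be kept near the two centers, and no chains are needed. It is NP-complete to decide whether a graph without isolated vertices has an independent set of size at least $\kappa$, where $1\le\kappa\le N$ [18].

*Lemma 7:* For $p=\infty$, this problem has an encoding.

*Proof:* Take two copies of $v_a=(-4,5y_a)$ for each vertex $a$, and $2\kappa-1$ copies of the origin. Add just enough copies of $o=(-8,0)$ to form a strict majority. Then $\|v_a\|=\|v_a-o\|=5$.

For an independent set $I$, let $C(I)$ consist of all copies of the origin and of the $v_a$ with $a\in I$. Let $h_I(u)$ be its cost at the center $u$. The triangle inequality gives

$$h_I(u)-h_I(0)\ge(2\kappa-1-2|I|)\,\|u\|.\tag{6}$$

The vectors $y_a$, $a\in I$, have disjoint supports. If $|I|\ge\kappa$, the point $(0,\sum_{a\in I}y_a)$ has norm $1$ and is at distance $4$ from each $v_a$, $a\in I$. So in that case

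$$\min h_I\le h_I(0)-1.\tag{7}$$

By Lemma 3, a proper local minimum has the form $(o,z)$. Take the nearest partition that gives all ties to $o$. The set $I=\{a:\|v_a-z\|<5\}$ is independent, since adjacent vertices give patterns at distance $10$.

Suppose that the origin is not in the cluster of $z$. Then $\|z\|\ge8$, and $I\ne\emptyset$ by properness. The point $(-4,\frac52\sum_{a\in I}y_a)$ is at distance $5/2$ from every pattern of the cluster. Since $z$ is an optimal center, it is within $5/2$ of some $v_a$. This gives $\|z\|\le15/2$, a contradiction. The cluster of $z$ is therefore $C(I)$, and $z$ minimizes $h_I$.

If the answer is no, then $|I|<\kappa$, and (6) gives $z=0$.

If the answer is yes, take an independent set $I^*$ of size $\kappa$. Then $C(I^*)$ is a cluster of a nearest partition at $(o,0)$. By (7) and Lemma 1, $(o,0)$ is not a local minimum. So $z\ne0$, and (6) forces $|I|\ge\kappa$. Now (6) and (7) give $\|z\|\ge1/(2N)$.

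Multiplying all patterns by $6N$ gives an encoding. ∎

## VII. Hardness of Attaining a Local Minimum

We can now prove the first main result.

*Theorem 8:* Fix $k\ge2$, and fix a rational $p>1$ or $p=\infty$. Let the dimension be part of the input, and allow repeated patterns. The following hold even for integer patterns of polynomial magnitude.

i) It is NP-hard to find centers that are each within distance $1$ of the corresponding center of some proper local minimum.

ii) It is NP-hard to find a valley bottom of the reduced function $F$.

iii) It is coNP-hard to decide whether a given proper $Z$ is a local minimum.

*Proof:* First let $k=2$, and use the encoding of Lemma 6 or Lemma 7.

For i), one of the returned centers has norm at most $1$ if the answer is no. All of them have norm at least $2$ if the answer is yes.

For iii), the point $(o,0)$ is proper. It is not a local minimum if the answer is yes. If the answer is no, it is one, because a proper local minimum exists and there is no other candidate.

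For ii), let $W$ be a valley bottom. By Lemma 2, every $Z\in A(W)$ is a proper local minimum at which $W$ is nearest. If $p=\infty$, compute such a $Z$ by linear programming and test whether it has a center at the origin. If $p<\infty$, put $s_a=1$ when the cluster containing the origin has a copy of $v_a$, and $s_a=-1$ otherwise. Then $C(s)$ is a cluster of a nearest partition that keeps equal patterns together. By part d) of the proof of Lemma 6, the answer is yes exactly when $\mathrm{cut}(s)\ge\kappa$.

To pass from $k-1\ge2$ centers to $k$, let $B$ be a polynomially bounded integer that bounds the norms of the patterns. Add just enough copies of $o'=(5B,0)$ to form a strict majority.

By Lemma 3, a proper local minimum of the new instance has a center at $o'$. Each other center is optimal for a nonempty cluster of old patterns. Comparison with the origin shows that its norm is at most $2B$. Every old pattern is thus within $3B$ of these centers, and at least $4B$ from $o'$. So the copies of $o'$ form a cluster by themselves in every nearest partition. By Lemma 1, the other $k-1$ centers form a proper local minimum of the old instance.

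The three arguments above now apply with the extra center appended. Each such extension increases the size of the instance only polynomially, and $k$ is fixed. ∎

## VIII. Attaining a Local Minimum Under the Rectilinear Metric

From now on $p=1$. The optimal centers of a nonempty cluster are then its coordinatewise medians.

*Definition 6:* $Z$ is a *grid point* if $z_{il}\in\{x_{1l},\dots,x_{ml}\}$ for all $i$ and $l$. A *move* changes one coordinate of one center so as to reach another grid point. Its *length* is the absolute value of the change. It is *admissible* if it lowers $G$ by at least half its length.

*Algorithm 1:*

i) Let $z_1=x_1$. For $i=2,\dots,k$, let $z_i$ be a pattern farthest from $\{z_1,\dots,z_{i-1}\}$, as in [19].

ii) While an admissible move exists, make a longest one.

iii) If $Z$ is proper, stop. Otherwise take a center that is not the unique nearest center of any pattern. Place it on a pattern farthest from the current centers, and return to ii).

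The factor one half makes the algorithm treat near ties as if they were ties. The next lemma makes this precise.

*Lemma 9:* Let $Z$ be a grid point with no admissible move of length $\delta$ or more, where $\delta>0$. Let $W$ be a partition with $f(W,Z)\le G(Z)+\delta/2$. Then, for all $i$ and $l$, at most half of the patterns of cluster $i$ have $x_{jl}\ge z_{il}+\delta$, and at most half have $x_{jl}\le z_{il}-\delta$. In particular, if the cluster is nonempty, $z_{il}$ is within $\delta$ of one of its medians in coordinate $l$.

*Proof:* Suppose that more than half have $x_{jl}\ge z_{il}+\delta$. Move $z_{il}$ to the least of their values, a move of length $c\ge\delta$. Each of these patterns gains $c$, and each other pattern of the cluster loses at most $c$. So $f(W,\cdot)$ falls by at least $c$, and $G$ falls by at least $c-\delta/2\ge c/2$. The move is admissible, a contradiction. The other direction is symmetric. ∎

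To count moves, consider one execution of step ii), and fix a nearest partition $W(Z)$ for each state $Z$ visited. A *segment* $E$ is a sequence of consecutive states containing at least one move. Let $c(E)$ be the length of its longest move. Let $V_i(E)$ be the set of patterns that belong to cluster $i$ in some, but not all, of its states. The *rank* of $E$ is

$$\sum_{i:\,V_i(E)\ne\emptyset}\big(1+\lfloor\log_{4/3}|V_i(E)|\rfloor\big).$$

Passing to a subsegment cannot raise the rank.

*Lemma 10:* Let $E$ be a segment, and let $U=64m^5n^3$. All but at most $U$ of the moves of $E$ are covered by at most $U+1$ subsegments of smaller rank, together with at most one subsegment $E^*$ satisfying $c(E^*)<c(E)$.

*Proof:* We first bound displacements. In a segment whose moves have length at most $t$, each coordinate of a center visits at most $m$ values. When these values are sorted, neighbors differ by at most $t$. Therefore

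$$\text{any two positions of a center in that segment are within } mnt.\tag{8}$$

Put

$$c=c(E),\qquad\delta=\frac{c}{8mn},\qquad\lambda=\frac{\delta}{4m^2n}.$$

Call a move *long* if its length is at least $\lambda$. By (8), $G$ falls by at most $m^2nc$ during $E$. Each long move lowers it by at least $\lambda/2$, so there are at most $U$ long moves. The other moves form at most $U+1$ maximal subsegments, which we call *pieces*.

A piece $E'$ is *heavy* if $|V_i(E')|>\frac34|V_i(E)|$ for every $i$ with $V_i(E)\ne\emptyset$. Every other piece has smaller rank than $E$.

Let $Z$ be the first state of a piece. The algorithm chose a move of length less than $\lambda$ there, so $Z$ has no admissible move of length $\delta$ or more. Call a partition *mixed* for the piece if it puts each pattern in some cluster that the pattern occupies during the piece. By (8), a mixed partition $W$ satisfies

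$$f(W,Z)\le G(Z)+2m^2n\lambda=G(Z)+\delta/2.$$

Thus Lemma 9 applies to $Z$ and every mixed partition.

Now let $E'$ and $E''$ be heavy pieces, in this order, with first states $Z'$ and $Z''$. We claim that

$$G(Z')-G(Z'')\le2mn\delta=c/4.\tag{9}$$

Consider first a cluster $i$ with $V=V_i(E)\ne\emptyset$. The set $T=V_i(E')\cap V_i(E'')$ has more than $|V|/2$ elements. Suppose that $z''_{il}\ge z'_{il}+2\delta$ for some $l$. Let $\theta$ be the midpoint of these two values. Put $\epsilon_j=1$ if $x_{jl}\ge\theta$, and $\epsilon_j=-1$ otherwise.

Choose a mixed partition $W'$ for $E'$ in which a pattern of $T$ is in cluster $i$ exactly when $\epsilon_j=1$. Choose a mixed partition $W''$ for $E''$ in which a pattern of $T$ is in cluster $i$ exactly when $\epsilon_j=-1$. Both exist by the definition of $T$. Lemma 9 gives

$$\sum_jw'_{ij}\epsilon_j\ \le\ 0\ \le\ \sum_jw''_{ij}\epsilon_j.\tag{10}$$

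However, $(w'_{ij}-w''_{ij})\epsilon_j$ equals $1$ on $T$, is at least $-1$ on $V\setminus T$, and vanishes outside $V$. Its sum is at least $2|T|-|V|>0$, which contradicts (10). The same argument applies with the two pieces exchanged. Hence $\|z'_i-z''_i\|\le2n\delta$.

Consider next a nonempty cluster $i$ with $V_i(E)=\emptyset$. It has the same members throughout $E$. By Lemma 9, $z'_i$ is within $n\delta$ of an optimal center for it.

In both cases, the cost of cluster $i$ of $W(Z'')$ at $z'_i$ exceeds its cost at $z''_i$ by at most $2n\delta$ times its size. Summing over the clusters and using $G(Z')\le f(W(Z''),Z')$ proves (9).

A move of length $c$ lowers $G$ by at least $c/2$. By (9), no such move occurs between two heavy pieces. If heavy pieces exist, let $E^*$ run from the beginning of the first to the end of the last. Then $c(E^*)<c$, and every move outside $E^*$ is long or lies in a piece of smaller rank. ∎

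*Theorem 11:* For $p=1$ and every $k$, Algorithm 1 finds a proper local minimum in $(mn)^{O(k\log m)}$ arithmetic operations and comparisons.

*Proof:* Step ii) ends, because $G$ strictly decreases on a finite grid. When it ends, Lemma 9 holds for every $\delta>0$ and every nearest partition $W$. Hence $Z\in A(W)$ for all such $W$, and $Z$ is a local minimum by Lemma 1. The algorithm stops only when $Z$ is also proper.

Let $t(r)$ be the largest number of moves in a segment of rank at most $r$, with $t(-1)=0$. Apply Lemma 10 to such a segment $E$, then to $E^*$, and so on. The longest move becomes shorter each time, and there are at most $m^2n$ possible lengths. Therefore

$$t(r)\le m^2n\,(U+1)\,\big(t(r-1)+1\big).$$

It follows that $t(r)+1\le(66m^7n^4)^{r+1}$. Every rank is at most $k(1+\log_{4/3}m)$, so one execution of step ii) makes $(mn)^{O(k\log m)}$ moves. Each move is found by examining at most $kmn$ candidates.

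It remains to count the returns from step iii). Let $G^*>0$ be the global minimum, and let $d$ be the largest distance from a pattern to its nearest center after step i). There are $k+1$ patterns at mutual distances at least $d$. Two of them share a cluster in an optimal partition, so $G^*\ge d$. Initially, therefore, $G\le mG^*$.

Removing a redundant center leaves $G$ unchanged, and placing it on a farthest pattern lowers $G$ by at least $G/m$. Hence there are at most $m\ln m$ returns. ∎

The output, together with any nearest partition, is a partial optimal solution with no empty cluster. For rational data all numbers computed have polynomial length. So for fixed $k$, with the patterns listed individually, the K-medians analog of the conjecture in [8] fails unless all of PLS can be solved in quasi-polynomial time.

For integer patterns of polynomial magnitude, every move and every relocation lowers $G$ by at least $1$, and Algorithm 1 runs in polynomial time. On such inputs, and for fixed $k\ge2$, the classification is exact. Unless P = NP, $p=1$ is the only rational or infinite exponent for which a proper local minimum can be found, or approached as in Theorem 8, in polynomial time.

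## IX. Conclusion

For fixed $k\ge2$ and rational $p>1$ or $p=\infty$, finding a proper local minimum of the clustering criterion is NP-hard. So is finding a valley bottom of the concave program of [1]. For $p=1$ and fixed $k$, making the longest admissible move reaches a proper local minimum in quasi-polynomially many operations, whatever the size of the numbers.

The hardness proofs use repeated patterns, exact ties, and growing dimension. They say nothing about data in general position. Nor do they apply to the weaker goals of finding a partial optimal solution or a nonstrict local minimum of $F$. For the rectilinear metric, we leave open whether the bound can be made polynomial, and whether its exponential dependence on $k$ can be removed.
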